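\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\inte}{int}

\title{Dimension-Free Certificates of Set Attractivity for Uncertain
Switched Systems with Aggregate Nonlinearities and Ellipsoidal Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

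\begin{abstract}
We identify a class of uncertain nonlinear switched systems for which the number of pieces needed to certify set attractivity, at a given robustness margin, does not grow with the state dimension $n$. State and uncertainty range over Euclidean balls. The modes combine a fixed number of arbitrary matrices of bounded norm, with bounded Lipschitz gains that depend on a fixed number of linear and quadratic aggregates. Outputs, constraints and targets are expressed through these aggregates. No stability, sparsity or symmetry is assumed.

For every margin $\eps$ we construct a finite model with at most $\exp\exp(C/\eps^2)$ cells, where $C$ does not depend on $n$. The model contains all transitions of the system, and the system can reproduce its outputs causally, within $\eps$, under an additional disturbance of size $\eps$. Consequently, whenever attractivity can be enforced with margin $\eps$, it is certified by a contractive set and a piecewise-constant Lyapunov-like function built from these cells. With the other parameters fixed, both are computed in $O(n^3)$ real operations. Doubly exponentially many cells can be necessary for such a model, even with two linear modes, and a single cubic output destroys the independence of $n$.
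\end{abstract}

\section{Introduction}

In a switched system, the state evolves according to one of finitely many modes \citep{liberzon}. When the mode is chosen by a controller, as in drug cycling or power conversion, a basic task is to bring the state to a target set and keep it there, despite disturbances and without violating constraints.

Set-theoretic methods address this task directly \citep{blanchini}. \citet{fiacchini} characterised the stabilisability of undisturbed linear switched systems through a backward iteration of sets. For uncertain nonlinear systems, \citet{anderson} showed that a robust control contractive set yields a piecewise-constant \emph{Attractivity Guarantee (AG)-function}, and hence a stabilising switching law. They identify the computation of these sets as the obstacle to applying their result; one of their planar examples already involves $5460$ polytopes. In high dimension, even checking control invariance of a given polytope for a linear system is coNP-complete \citep{villanueva}.

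Finite models, or symbolic abstractions, offer a systematic way to compute such sets. Approximately bisimilar models exist for incrementally stable switched systems \citep{girard}. For that class one can avoid gridding by using recent mode sequences as states \citep{lecorronc,zamani}, because the initial condition is forgotten. Without stability, \citet{liu} proved that a finite model can be placed between a system and an arbitrarily small perturbation of it; see also \citet{liliu} for invariance of switched systems. These constructions subdivide the state space, and at margin $\eps$ the worst-case number of cells is of order $\eps^{-n}$.

Here, we prove that the dependence of the number of cells on $n$ can be removed, without any stability assumption, when the bounds are Euclidean and the nonlinearities act through finitely many linear and quadratic functions. We call such systems \emph{aggregate systems} (Definition~\ref{def:system}). They include switched affine systems with ellipsoidal uncertainty and constraints, and population models whose growth rate depends on the total load. For a fixed number of matrices and fixed norm and Lipschitz bounds, our results are the following.
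\begin{itemize}
\item There is a finite model, complete up to a margin $\eps$ in the disturbance and in the aggregate outputs, with $N\le\exp\exp(C/\eps^2)$ cells (Theorem~\ref{thm:model}).
\item If attractivity can be enforced with margin $\eps$, by any feedback and however slowly, then it is certified by a contractive union of cells and an AG-function with at most $N+2$ values. A static switching law reaches this set within $N$ steps (Theorem~\ref{thm:AG}). The existence statement also holds with a continuous control input of full dimension (Proposition~\ref{prop:inputs}).
\item For fixed $\eps$ and a fixed number of modes, the model and the switching certificates are computed in $O(n^3)$ real operations. For linear modes, so is an additive approximation of the largest tolerable disturbance (Corollary~\ref{cor:linear}).
\item A complete model may need $2^{2^{\lfloor 1/(2\eps)\rfloor}}$ cells, and it may need $n$ cells if one cubic output is allowed (Proposition~\ref{prop:lower}).
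\end{itemize}
The constants are far too large for direct implementation. The results show that, in this class, the number of cells is governed by the margin and the number of matrices, rather than by the dimension.

The reason is that a few matrices in high dimension always have many \emph{approximate symmetries}, that is, orthogonal maps that almost commute with all of them. We show that the unit ball splits into boundedly many approximate orbits, which serve as cells. We then show that the symmetries used along a trajectory can be slowly undone, so that their errors do not accumulate.

The operator-theoretic ideas have precedents. Almost commuting cut-offs underlie the theorem of \citet{voiculescu} and its proof by \citet{arveson}, and a qualitative notion of compactness up to perturbation is studied by \citet{benyaacov}. Closest to our Proposition~\ref{prop:path} is the work of \citet{futamura} and \citet{kos}. They join nearby equivalent pure states of a $C^*$-algebra by paths of almost central unitaries, in representations without nonzero compact operators. Passing through a third, orthogonal vector is their device. We need explicit bounds that are uniform over all matrices and states in finite dimension, where such a vector need not exist. We deal with this by an energy-decrement argument in the style of \citet{frieze}.

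\subsection{Notation}
We write $\N_q=\{1,\dots,q\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the induced norm of an operator, and $[A,B]=AB-BA$. Both $\X$ and $\W$ are the closed unit ball of $\R^n$, and $\inte_\X$ is the interior relative to $\X$. The letter $C$ denotes constants that depend only on the parameters $m,\ell$ of Definition~\ref{def:system}, and $a=b+O(\eta)$ means $\|a-b\|\le C\eta$. Operations are counted in exact real arithmetic. A symmetric eigendecomposition of size $n$ costs $O(n^3)$, and evaluating a given function of a fixed number of scalars has unit cost.

\section{Model Class and Preliminaries}

We consider the uncertain switched system
\begin{equation}\label{eq:sys}
x(k+1)=f_{\sigma(k)}(x(k),w(k)),\qquad f_\sigma\colon\X\times\W\to\X .
\end{equation}
The controller selects $\sigma(k)\in\N_q$ knowing $x(k)$ but not $w(k)\in\W$. Fix $n\times n$ matrices $A_1=I,A_2,\dots,A_m$ and vectors $b_1,\dots,b_m$, all of norm at most one, and form the $n\times 3m$ matrix
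\[
G(x,w)=[\,A_1x\ \cdots\ A_mx\ \ A_1w\ \cdots\ A_mw\ \ b_1\ \cdots\ b_m\,].
\]

\begin{definition}\label{def:system}\textbf{(Aggregate system.)}
System~\eqref{eq:sys} is an \emph{aggregate system of order $(m,\ell)$} if
\[
f_\sigma(x,w)=G(x,w)\,\theta_\sigma\big(G(x,w)^\top G(x,w)\big),
\]
where each $\theta_\sigma$ takes values in $\R^{3m}$ and is $\ell$-Lipschitz and bounded by $\ell$ on the positive semidefinite matrices with diagonal entries at most one. Its \emph{output} is $y(x)=G(x,0)^\top G(x,0)$.
\end{definition}

The entries of $y(x)$ include $\|x\|^2$, $\ip{x}{A_jx}$ and $\ip{b_j}{x}$. Constant gains $\theta_\sigma$ give the affine modes $F_\sigma x+D_\sigma w+g_\sigma$, with arbitrary ellipsoids $D_\sigma\W$ as disturbance sets.

\begin{remark}\label{rem:retract}
The requirement $f_\sigma(\X,\W)\subseteq\X$ is a normalisation. Scale the state so that the actual constraint set lies in $\frac12\X$, and replace $f_\sigma$ by $f_\sigma/\max\{1,\|f_\sigma\|\}$. Transitions into the constraint set are unchanged, and no new ones are created. Since $\|f_\sigma\|^2=\theta_\sigma^\top G^\top G\,\theta_\sigma$, the result is an aggregate system whose order depends only on $(m,\ell)$.
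\end{remark}

Put $\boldsymbol\Phi(x,\sigma)=f_\sigma(x,\W)$. We use the following notions from \citet{anderson}.

\begin{definition}\textbf{(Invariant, contractive and controllable sets.)}
For $\Omega\subseteq\X$, let $\mathbb C(\Omega)$ be the set of $x\in\X$ such that $\boldsymbol\Phi(x,\sigma)\subseteq\Omega$ for some $\sigma$, and let $\mathbb C^k$ be the $k$-th iterate of $\mathbb C$. The set $\Omega$ is \emph{robust control invariant} if $\Omega\subseteq\mathbb C(\Omega)$. A nonempty compact $\Omega$ is a \emph{robust control contractive set (RCCS)} if $\Omega\subseteq\mathbb C(\inte_\X\Omega)$.
\end{definition}

\begin{remark}
We always interpret these sets in terms of feedback, which cannot in general be replaced by a mode sequence fixed in advance. For $x^+=x\pm\frac14+\frac18w$, the interval $[-\frac12,\frac12]$ is contractive, whereas any fixed sequence of $k$ modes produces an interval of length $k/4$.
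\end{remark}

\begin{definition}\textbf{(Perturbed system.)}
The \emph{$\eps$-perturbed system} can move, under mode $\sigma$, from $z\in\X$ to any $z'\in\X$ such that $\|z'-f_\sigma(z,w)\|\le\eps$ for some $w\in\W$.
\end{definition}

\begin{definition}\label{def:model}\textbf{($\eps$-complete finite model.)}
A \emph{finite model} consists of finitely many closed \emph{cells} $S\subseteq\X$ covering $\X$, a label $y_S$ for each cell, and transitions $S\xrightarrow{\sigma}S'$. It is \emph{$\eps$-complete} if the following properties hold.

\textbf{(i)} We have $\|y(x)-y_S\|\le\eps$ for all $x\in S$, and $S\xrightarrow{\sigma}S'$ whenever $f_\sigma(S,\W)$ meets $S'$.

\textbf{(ii)} For each cell $S_0$ and each $z_0\in S_0$, every finite path $S_0\xrightarrow{\sigma_0}\cdots\xrightarrow{\sigma_{k-1}}S_k$ can be assigned a \emph{shadow} $z_k\in\X$ with $\|y(z_k)-y_{S_k}\|\le\eps$, in such a way that the shadows of the initial segments of any path form a trajectory of the $\eps$-perturbed system from $z_0$, with the same modes.
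\end{definition}

The shadow depends only on the past of the path. It need not belong to $S_k$, and the cells may have large diameter.

\begin{remark}
Such a model is complete for every specification on the output. Suppose that some feedback forces the output sequence of the $\eps$-perturbed system, started at $z_0$, to lie in a set $\mathcal Y$. Applying this feedback to the shadows gives a controller for \eqref{eq:sys} that observes only cells. From $z_0$, it keeps the output sequence uniformly within $2\eps$ of an element of $\mathcal Y$.
\end{remark}

\begin{definition}\textbf{(Defect.)}
Given a finite set $\cV\subset\R^n$, the \emph{defect} of an orthogonal matrix $V$ is
\[
\dft_\cV V=\max\Big\{\max_j\|[A_j,V]\|,\ \max_{b\in\cV}\|Vb-b\|\Big\}.
\]
\end{definition}

Clearly $\dft_\cV(UV)\le\dft_\cV U+\dft_\cV V$ and $\dft_\cV V^\top=\dft_\cV V$. Let $\cV_0=\{b_1,\dots,b_m\}$.

\begin{proposition}\label{prop:equiv}
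For an aggregate system, $f_\sigma$ and $y$ are $C$-Lipschitz. If $\dft_{\cV_0}V\le\eta$, then
\[
f_\sigma(Vx,Vw)=Vf_\sigma(x,w)+O(\eta),\qquad y(Vx)=y(x)+O(\eta).
\]
\end{proposition}
\begin{proof}
The maps $G$ and $\theta_\sigma$ are bounded and Lipschitz. Moreover $G(Vx,Vw)=VG(x,w)+O(\eta)$, column by column, and $(VG)^\top(VG)=G^\top G$.
\end{proof}

\section{Dimension-free certificates for set attractivity}

\subsection{Construction of approximate symmetries}\label{sec:sym}

Fix $0<\eta\le\frac12$ and put $\lambda_0=\eta^2e^{-1/\eta}$. Extend the list of matrices by $A_{m+j}=A_j^\top$. For $a\in\N_{2m}$, let $\bar a=a\pm m$ be the index with $A_{\bar a}=A_a^\top$. For a word $\alpha=a_1\cdots a_k$ of length $|\alpha|=k$, let $A_\alpha=A_{a_1}\cdots A_{a_k}$, with $A_\emptyset=I$. Put $\beta=2\sqrt m$, so that $\sum_{|\alpha|=k}\beta^{-2|\alpha|}=2^{-k}$.

Let $\mathcal H$ be the real Hilbert space with orthonormal basis $(e_\alpha)$ indexed by the words. For $v,z\in\R^n$, define $J_v\colon\mathcal H\to\R^n$, $\Gamma_v$ and $\rho$ by
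\[
J_ve_\alpha=\beta^{-|\alpha|}A_\alpha v,\qquad \Gamma_v=J_v^\top J_v,\qquad
\rho(v,z)^2=\|J_v^\top z\|^2=\sum_\alpha\beta^{-2|\alpha|}\ip{A_\alpha v}{z}^2 .
\]
The operator $J_v$ is Hilbert--Schmidt. Transposition permutes the words of each length, so $\rho(v,z)=\rho(z,v)$.

We first show that vectors with close Gram operators are related by a contraction that almost commutes with all the matrices.

\begin{proposition}\label{prop:H}
If $\|\Gamma_v-\Gamma_\zeta\|\le\lambda_0$, there is a matrix $H$ with $\|H\|\le1$ such that, for all $a\in\N_{2m}$ and $z\in\R^n$,
\begin{gather}
\|Hv-\zeta\|\le\eta,\qquad \|H^\top\zeta-v\|\le2\eta,\qquad \|[A_a,H]\|\le2\beta\eta,\label{eq:H1}\\
\|Hz\|\le\lambda_0^{-1/2}\rho(v,z),\qquad \|H^\top z\|\le\lambda_0^{-1/2}\rho(\zeta,z).\label{eq:H2}
\end{gather}
\end{proposition}
\begin{proof}
For $\lambda\ge\lambda_0$, let $R_\lambda=(\Gamma_v+\lambda I)^{-1}$ and $H_\lambda=J_\zeta R_\lambda J_v^\top$. Define
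\[
H=\eta\int_{\lambda_0}^{\eta^2}H_\lambda\,\frac{d\lambda}{\lambda}.
\]
This is an average, because $\eta\log(\eta^2/\lambda_0)=1$. Both $\Gamma_v$ and $\Gamma_\zeta$ are bounded above by $\Gamma_v+\lambda I$, so
\begin{equation}\label{eq:contr}
\|J_vR_\lambda^{1/2}\|\le1,\qquad\|J_\zeta R_\lambda^{1/2}\|\le1,\qquad\|R_\lambda^{1/2}\|\le\lambda^{-1/2}.
\end{equation}
This gives $\|H\|\le1$ and \eqref{eq:H2}. Since $v=J_ve_\emptyset$ and $\zeta=J_\zeta e_\emptyset$,
\[
H_\lambda v-\zeta=-\lambda J_\zeta R_\lambda e_\emptyset,\qquad
H_\lambda^\top\zeta-v=J_vR_\lambda(\Gamma_\zeta-\Gamma_v-\lambda I)e_\emptyset .
\]
These vectors have norms at most $\sqrt\lambda$ and $2\sqrt\lambda$, which proves the first two bounds in \eqref{eq:H1}.

Let $P_a$ be the isometry $e_\alpha\mapsto e_{a\alpha}$. For every $z$ we have $A_aJ_z=\beta J_zP_a$, and hence $J_z^\top A_a=\beta P_{\bar a}^\top J_z^\top$. In particular $\Gamma_vP_a=P_{\bar a}^\top\Gamma_v$. Therefore
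\[
[A_a,H_\lambda]=\beta J_\zeta(P_aR_\lambda-R_\lambda P_{\bar a}^\top)J_v^\top
=\beta\lambda\,J_\zeta R_\lambda(P_a-P_{\bar a}^\top)R_\lambda J_v^\top .
\]
For unit vectors $z,z'$, the Cauchy--Schwarz inequality gives
\[
|\ip{z'}{[A_a,H]z}|\le2\beta\eta
\Big(\int_{\lambda_0}^\infty\|R_\lambda J_\zeta^\top z'\|^2d\lambda\Big)^{1/2}
\Big(\int_{\lambda_0}^\infty\|R_\lambda J_v^\top z\|^2d\lambda\Big)^{1/2}.
\]
Since $\int_{\lambda_0}^\infty R_\lambda^2\,d\lambda=R_{\lambda_0}$, both integrals are at most one by \eqref{eq:contr}.
\end{proof}

The hypothesis of Proposition~\ref{prop:H} can be ensured by finitely many quadratic inequalities. Set
\[
\gamma=\lambda_0/12,\qquad K=\lceil2\log_2(1/\gamma)\rceil,\qquad s=\lceil\gamma^{-2}\rceil .
\]
Let $\mathcal U$ be the set of words of length at most $2K$, so that $|\mathcal U|\le e^{C/\eta}$, and let $\mathcal T=(\gamma\mathbb Z\cap[-1,1])^{\mathcal U}$. Given $\tau\in\mathcal T$, $t\in\{1,2\}$ and a finite set $\mathcal B$ of vectors of norm at most $2$, define
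\[
M_t(\tau,\mathcal B)=\big\{v:\ |\ip{v}{A_\alpha v}-\tau_\alpha|\le t\gamma,\ \ |\ip{v}{A_\alpha b}|\le t\gamma\ \text{ for all }\alpha\in\mathcal U,\ b\in\mathcal B\big\}.
\]
For $v,v'\in M_2(\tau,\mathcal B)$ and $b\in\mathcal B$, we have
\begin{equation}\label{eq:trunc}
\|v\|^2\le2,\qquad\|\Gamma_v-\Gamma_{v'}\|\le\lambda_0,\qquad\rho(v,b)\le4\gamma .
\end{equation}
The first bound comes from the empty word. For the second, the $(\alpha,\alpha')$ entry of $\Gamma_v-\Gamma_{v'}$ has modulus at most $4\gamma\beta^{-|\alpha|-|\alpha'|}$ if $|\alpha|,|\alpha'|\le K$, and at most $4\beta^{-|\alpha|-|\alpha'|}$ otherwise. Its squared Hilbert--Schmidt norm is thus at most $64\gamma^2+64\cdot2^{-K}\le(12\gamma)^2$. Finally, $\rho(v,b)^2\le8\gamma^2+8\cdot2^{-2K}\le16\gamma^2$.

Fix a finite set $\cV\supseteq\cV_0$ of vectors of norm at most $2$. We construct the \emph{$(\eta,\cV)$-cover} of $\X$ in three steps.

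\emph{Lists.} For each $\tau\in\mathcal T$ we build a list $Z_\tau$, initially empty, with repetitions allowed. Call $v$ \emph{$t$-admissible} if
\[
v\in\X\cap M_t(\tau,\cV)\qquad\text{and}\qquad|\ip v\zeta|\le t/s\ \text{ for all current entries }\zeta\text{ of }Z_\tau .
\]
Append $2$-admissible vectors one at a time. Stop when the list has $s$ entries, in which case it is \emph{full}. Stopping earlier is permitted only if no $1$-admissible vector exists.

\emph{Cores.} For $\|c\|\le2$, let $\mathcal D(c)$ consist of the vectors $\pm A_\alpha b$, with $\alpha\in\mathcal U$ and $b\in\cV\cup\{c\}$, and of the entries of all the lists with both signs. All these vectors have norm at most $2$. A \emph{core} is a vector obtained from $0$ by at most $4s^2$ updates $c\mapsto c+d/(4s)$, with $d\in\mathcal D(c)$, without leaving the ball of radius $2$.

\emph{Cells.} Each core $c$ and each $\tau$ with a full list define a cell $S$ and its enlargement $S^+$:
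\[
S=\X\cap\big(c+M_1(\tau,\cV\cup\{c\})\big),\qquad S^+=\X\cap\big(c+M_2(\tau,\cV\cup\{c\})\big).
\]

\begin{proposition}\label{prop:cover}
The cells cover $\X$. The numbers of cores and of cells are at most $(|\cV|+2)^{\exp(C/\eta)}$.
\end{proposition}
\begin{proof}
Given $x\in\X$, start from $c=0$. While some $d\in\mathcal D(c)$ satisfies $\ip{x-c}{d}>1/s$, replace $c$ by $c+d/(4s)$. Each update decreases $\|x-c\|^2$ by more than $1/(2s^2)-1/(4s^2)=1/(4s^2)$. Hence $\|x-c\|\le1$ and $\|c\|\le2$ throughout, and the process ends at a core $c$.

Put $v=x-c\in\X$. Then $|\ip vd|\le1/s\le\gamma$ for all $d\in\mathcal D(c)$. Choose $\tau\in\mathcal T$ with $|\ip v{A_\alpha v}-\tau_\alpha|\le\gamma$ for all $\alpha\in\mathcal U$. Then $v\in M_1(\tau,\cV\cup\{c\})$, and $v$ is $1$-admissible for the final list $Z_\tau$. That list is therefore full, and $x$ lies in the cell of $(c,\tau)$.

The number of cores is at most $\big(1+2|\mathcal U|(|\cV|+1)+2s|\mathcal T|\big)^{4s^2}$, and each core gives at most $|\mathcal T|\le(3/\gamma)^{|\mathcal U|}$ cells. Since $s$, $|\mathcal U|$ and $1/\gamma$ are at most $e^{C/\eta}$, the bound follows.
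\end{proof}

The next result says that each cell lies in a single approximate orbit. It also replaces the action of a given approximate symmetry on one point by a path of approximate symmetries whose length is an absolute constant.

\begin{proposition}\label{prop:path}
There is $C_1=C_1(m)\ge1$ with the following property. Let $x,x'\in S^+$ for a cell $S$ with core $c$, and let $V$ be orthogonal with $\dft_{\cV\cup\{c\}}V\le\eta$. Then there is a $2\pi$-Lipschitz path of orthogonal matrices $Y(t)$, $0\le t\le1$, such that
\[
Y(0)=I,\qquad\dft_\cV Y(t)\le C_1\eta,\qquad\|Y(1)x'-Vx\|\le C_1\eta .
\]
\end{proposition}
\begin{proof}
Let $Z_\tau$ be the list of the cell, and put $v=x-c$ and $v'=x'-c$. The Gram matrix of $Z_\tau$ has absolute row sums at most $3$, so $\sum_{\zeta\in Z_\tau}\ip z\zeta^2\le3\|z\|^2$ for every $z$. Consequently, for every orthogonal $Q$,
\[
\sum_{\zeta\in Z_\tau}\rho(z,Q^\top\zeta)^2=\sum_\alpha\beta^{-2|\alpha|}\sum_{\zeta\in Z_\tau}\ip{QA_\alpha z}{\zeta}^2\le6\|z\|^2 .
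\]
Since $\|c\|^2\le4$ and $\|v\|^2,\|v'\|^2\le2$, some $\zeta\in Z_\tau$ satisfies
\begin{equation}\label{eq:fresh}
\rho(c,\zeta)^2+\rho(Vv,\zeta)^2+\rho(v,V^\top\zeta)^2+\rho(v',\zeta)^2\le60/s\le\lambda_0^2 .
\end{equation}
By \eqref{eq:trunc}, Proposition~\ref{prop:H} applies to $v$ and $\zeta$. Let $H$ be the resulting matrix. By \eqref{eq:H2}, \eqref{eq:trunc} and \eqref{eq:fresh}, the vectors
\[
HV^\top\zeta,\qquad H^\top Vv,\qquad Hb,\qquad H^\top b\qquad(b\in\cV\cup\{c\})
\]
have norm at most $\lambda_0^{1/2}\le\eta$. Together with \eqref{eq:H1} and the hypothesis on $V$, this shows that the skew-symmetric matrix $\Xi=HV^\top-VH^\top$ satisfies $\|\Xi\|\le2$ and
\[
[A_j,\Xi]=O(\eta),\qquad\Xi b=O(\eta),\qquad\Xi Vv=\zeta+O(\eta),\qquad\Xi\zeta=-Vv+O(\eta)
\]
for all $j$ and all $b\in\cV\cup\{c\}$.

The matrices $e^{t\Xi}$ are orthogonal, with $\|[A_j,e^{t\Xi}]\|\le|t|\,\|[A_j,\Xi]\|$ and $\|e^{t\Xi}b-b\|\le|t|\,\|\Xi b\|$. Thus $\dft_\cV e^{t\Xi}=O(\eta)$ for $|t|\le\pi/2$. The curve $g(t)=c+(\cos t)Vv+(\sin t)\zeta$ satisfies $\dot g=\Xi g+O(\eta)$ and $g(0)=Vx+O(\eta)$. By variation of constants,
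\[
e^{\pi\Xi/2}Vx=c+\zeta+O(\eta).
\]
Repeating the argument with $(v',I)$ in place of $(v,V)$, and with the same $\zeta$, gives a skew-symmetric $\Xi'$ with the same norm and defect bounds and with $e^{\pi\Xi'/2}x'=c+\zeta+O(\eta)$. The path $Y(t)=e^{-t\pi\Xi/2}e^{t\pi\Xi'/2}$ has the required properties.
\end{proof}

\subsection{Construction of a finite model}

A path of cells corresponds to a trajectory that may jump inside its current cell at every step. By Proposition~\ref{prop:path}, each jump can be compensated by an approximate symmetry, but the defects add up over time. We prevent this by using two covers. Let
\[
T=\lceil1/\eta\rceil,\qquad\cV_1=\cV_0\cup\{\text{cores of the }(\eta,\cV_0)\text{-cover}\},\qquad\eta'=\frac{\eta}{2C_1T}.
\]
We call the $(\eta,\cV_0)$-cover \emph{coarse} and the $(\eta',\cV_1)$-cover \emph{fine}. Two applications of Proposition~\ref{prop:cover} show that there are at most $\exp\exp(C/\eta^2)$ fine cells, each defined by at most that many linear or quadratic inequalities. By Proposition~\ref{prop:path} with $V=I$, any two points $x,p$ of an enlarged fine cell admit an orthogonal $U$ with
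\begin{equation}\label{eq:fine}
\dft_{\cV_1}U\le\frac{\eta}{2T},\qquad\|Ux-p\|\le\eta .
\end{equation}

\begin{proposition}\label{prop:unwind}
Let $p_0,p_1,\dots\in\X$, and let $U_0,U_1,\dots$ be orthogonal with $\dft_{\cV_1}U_k\le\eta/T$. There are orthogonal matrices $V_k$, depending only on $p_0,\dots,p_k$ and $U_0,\dots,U_{k-1}$, such that $V_0=I$ and, for all $k\ge0$,
\[
\dft_{\cV_0}V_k=O(\eta),\qquad V_{k+1}p_{k+1}=V_kU_kp_{k+1}+O(\eta).
\]
\end{proposition}
\begin{proof}
Put $Y_0\equiv I$. For $j\ge1$, the product $\Pi_j=U_{(j-1)T}\cdots U_{jT-1}$ satisfies $\dft_{\cV_1}\Pi_j\le\eta$. Since $\cV_1$ contains every coarse core, Proposition~\ref{prop:path} applies to a coarse cell containing $p_{jT}$, with $x=x'=p_{jT}$ and $V=\Pi_j$. It gives a path $Y_j$ with $Y_j(1)p_{jT}=\Pi_jp_{jT}+O(\eta)$. Define
\[
V_{jT+i}=Y_j(1-i/T)\,U_{jT}\cdots U_{jT+i-1},\qquad j\ge0,\quad0\le i<T .
\]
These matrices have the stated dependence, and $\dft_{\cV_0}V_k\le(C_1+1)\eta$. If $k+1$ is not a multiple of $T$, then $\|V_{k+1}-V_kU_k\|\le2\pi/T$. If $k+1=jT$, then $V_kU_k=Y_{j-1}(1/T)\Pi_j$ is within $2\pi/T$ of $\Pi_j$, while $V_{k+1}p_{k+1}=\Pi_jp_{k+1}+O(\eta)$.
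\end{proof}

To compute the model, we need to solve a bounded number of quadratic inequalities approximately. Polynomial-time feasibility tests for a fixed number of quadratic equations go back to \citet{barvinok}. The next result gives a fixed exponent. Its proof combines a finite form of the lemma of \citet{glimm} with the averaging argument of \citet{blackwell}.

\begin{proposition}\label{prop:sample}
Let $g=(g_1,\dots,g_r)$ be defined on $\R^{3n}$ by $g_j(x)=\ip x{B_jx}+\ip{h_j}x+g_j(0)$, with $B_j$ symmetric and $\|B_j\|,\|h_j\|\le M$. For $\nu>0$ there is $C'=C'(r,M,\nu)$ such that $C'n^3$ operations produce a set $\mathcal P\subset\X^3$, with $|\mathcal P|\le C'$, for which every point of $g(\X^3)$ is within $\nu$ of $g(\mathcal P)$.
\end{proposition}
\begin{proof}
Increasing $r$ and $M$, assume that the squared norms of the three blocks of $x$ are among the $g_j$. Let $t$ be a large integer, depending only on $r,M,\nu$. We construct a subspace $F$ of bounded dimension on which $g$ approximately attains all its values on $\X^3$. If $3n\le rt$, take $F=\R^{3n}$.

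Otherwise, for each $\lambda$ in a $(1/t)$-net of the unit sphere of $\R^r$, let $E(\lambda)$ be spanned by orthonormal eigenvectors for the $rt+1$ largest eigenvalues of $\sum_j\lambda_jB_j$. Let $E_0$ be spanned by these spaces and the $h_j$. Put $E_{i+1}=E_i+\sum_jB_jE_i$ and $F=E_t$.

Let $x\in\X^3$. For some $i<t$, its component in $E_{i+1}\cap E_i^\perp$ has norm at most $\sqrt{3/t}$. Deleting this component leaves $c+v$, with $c\in E_i$ and $v\perp E_{i+1}$. Since $\nabla g_j(c)\in E_{i+1}$, we have $g(c+v)=g(c)+B(v)$, where $B(v)=(\ip v{B_jv})_j$.

Choose $\zeta_1,\dots,\zeta_t$ recursively, writing $d_k=\sum_{l\le k}(B(v)-B(\zeta_l))$. Given $\zeta_1,\dots,\zeta_k$, pick $\lambda$ in the net with $\big\|d_k-\|d_k\|\lambda\big\|\le\|d_k\|/t$. Pick $\zeta_{k+1}\in E(\lambda)$ of norm $\|v\|$, orthogonal to all $\nabla g_j(c)$ and all $B_j\zeta_l$ with $l\le k$. This is possible because there are at most $rt$ constraints. Since $v\perp E(\lambda)$, we have $\ip\lambda{B(v)-B(\zeta_{k+1})}\le0$.

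The increments of $d_k$ have norm at most $M'=6M\sqrt r$, so $\|d_k\|\le tM'$ and $\|d_{k+1}\|^2\le\|d_k\|^2+3M'^2$. Hence $\|d_t\|\le M'\sqrt{3t}$. The point $x'=c+t^{-1/2}\sum_k\zeta_k$ lies in $F$ and, by the orthogonality conditions, satisfies $g(x')=g(c+v)-d_t/t$. Thus $\|g(x')-g(x)\|\le C''t^{-1/2}$, with $C''=C''(r,M)$.

In particular, the blocks of $x'$ have squared norms at most $1+C''t^{-1/2}$. For large $t$, it therefore suffices to take a $(1/t)$-net of the ball of radius $2$ in $F$ and to project its points onto $\X^3$. The computation uses a bounded number of eigendecompositions and of operations costing $O(n^2)$.
\end{proof}

\begin{theorem}\label{thm:model}
For all $m,\ell$ there is $C$ such that, for $0<\eps<\frac12$, every aggregate system of order $(m,\ell)$, with any dimension $n$ and any number $q$ of modes, has an $\eps$-complete finite model with at most
\[
\exp\exp(C/\eps^2)
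\]
cells. Each cell is defined by at most that many linear or quadratic inequalities. The model can be computed in $C'(n^3+q)$ operations, where $C'$ depends only on $m,\ell,\eps$.
\end{theorem}
\begin{proof}
Take the fine cells; empty ones may be discarded. Label each remaining cell by $y_S=y(x_S)$ for some $x_S\in S^+$. By \eqref{eq:fine} and Proposition~\ref{prop:equiv}, $y(x)=y_S+O(\eta)$ on $S^+$. Choose any transition relation with the following two properties.
\begin{itemize}
\item[(a)] If $f_\sigma(S,\W)$ meets $S'$, then $S\xrightarrow\sigma S'$.
\item[(b)] Every transition $S\xrightarrow\sigma S'$ has a \emph{witness} $(x,w,p)\in S^+\times\W\times S'^+$ with $\|p-f_\sigma(x,w)\|\le\eta$.
\end{itemize}
The smallest relation satisfying (a) is one such choice. Fix a witness for each transition.

\emph{Shadows.} Consider a path from $S_0$ and a point $z_0\in S_0$. Put $p_0=z_0$, and let $(x_k,w_k,p_{k+1})$ be the witness of $S_k\xrightarrow{\sigma_k}S_{k+1}$. Both $x_k$ and $p_k$ lie in $S_k^+$, so \eqref{eq:fine} provides $U_k$ with $\|U_kx_k-p_k\|\le\eta$. Let $V_k$ be given by Proposition~\ref{prop:unwind}, and define
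\[
z_k=V_kp_k\in\X .
\]
This point depends only on $z_0$ and on the path up to $S_k$, and $y(z_k)=y_{S_k}+O(\eta)$. The matrix $Q=V_kU_k$ satisfies $\dft_{\cV_0}Q=O(\eta)$ and $z_k=Qx_k+O(\eta)$. Since $Qw_k\in\W$, Propositions~\ref{prop:equiv} and~\ref{prop:unwind} give
\begin{equation}\label{eq:shadow}
f_{\sigma_k}(z_k,Qw_k)=Qf_{\sigma_k}(x_k,w_k)+O(\eta)=Qp_{k+1}+O(\eta)=z_{k+1}+O(\eta).
\end{equation}
The constants do not depend on $k$. Taking $\eta$ to be a small constant multiple of $\eps$ proves $\eps$-completeness and the size bounds.

\emph{Computation.} We apply Proposition~\ref{prop:sample} with $\nu\le1/s$, for the value of $s$ belonging to the cover in question, ignoring unused blocks. All polynomials below have coefficients bounded independently of $n$.

To extend a list, sample the polynomials that define admissibility. If a $1$-admissible vector exists, the sample contains a $2$-admissible one. We can therefore append a $2$-admissible sample point if there is one, and stop otherwise. The cores are then enumerated by matrix--vector products. In the same way, for each cell we either find $x_S\in S^+$ or conclude that $S$ is empty.

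For a pair $S,S'$, sample, as functions of $(x,w,p)$, the polynomials defining $x\in S$ and $p\in S'$, together with the Gram matrix of the columns of $[G(x,w)\ \ p]$. Declare $S\xrightarrow\sigma S'$ if the sample contains a witness. Then (b) holds. Since $\|p-f_\sigma(x,w)\|^2$ is a $C$-Lipschitz function of that Gram matrix, (a) holds if also $\nu\le\eta^2/C$. The number of samples is bounded in terms of $m,\ell,\eps$, and the same samples serve for all modes.
\end{proof}

\subsection{Construction of a contractive set and an AG-function}

Let $\chi\le\omega$ be real $1$-Lipschitz functions of the output. They define the constraint set $\K_0$, the target $\Omega_0\subseteq\K_0$, and their tightened versions:
\[
\K_\eps=\{x\in\X:\chi(y(x))\le-\eps\},\qquad\Omega_\eps=\{x\in\X:\omega(y(x))\le-\eps\}.
\]
Neither set needs to be convex.

\begin{definition}\textbf{(Attractivity with margin $\eps$.)}
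Let $\Lambda_\eps$ be the largest subset of $\Omega_\eps$ that is robust control invariant for the $\eps$-perturbed system. The \emph{domain of attraction with margin $\eps$}, denoted $\D_\eps$, consists of the states from which some feedback, with arbitrary memory, keeps every trajectory of the $\eps$-perturbed system in $\K_\eps$ and makes it converge to $\Lambda_\eps$.
\end{definition}

The set $\Lambda_\eps$ is well defined because unions preserve invariance. If it is empty, so is $\D_\eps$.

\begin{theorem}\label{thm:AG}
Consider an aggregate system of order $(m,\ell)$, and let $0<\eps<\frac12$. There are $N\le\exp\exp(C/\eps^2)$ cells as in Theorem~\ref{thm:model}, unions of cells $\hat\Omega\subseteq\hat\D$, a function $L\colon\X\to\{0,\dots,N+1\}$ and a switching law $\sigma(x)$ such that:

\textbf{(i)} $\Lambda_\eps\subseteq\hat\Omega\subseteq\Omega_0$ and $\D_\eps\subseteq\hat\D\subseteq\K_0$.

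\textbf{(ii)} $\boldsymbol\Phi(x,\sigma(x))\subseteq\inte_\X\hat\Omega$ for $x\in\hat\Omega$. Thus $\hat\Omega$, if nonempty, is a RCCS.

\textbf{(iii)} $\hat\Omega=\{L=0\}$, $\hat\D=\{L\le N\}$, and
\[
\max_{z\in\boldsymbol\Phi(x,\sigma(x))}L(z)\le L(x)-1\qquad\text{for all }x\in\hat\D\setminus\hat\Omega .
\]
In particular, $\D_\eps\subseteq\mathbb C^N(\hat\Omega)$.

The values $L(x)$ and $\sigma(x)$ depend only on which cells contain $x$. With $C'=C'(m,\ell,\eps)$, the construction takes $C'(n^3+q)$ operations, and each evaluation takes $C'n^2$.
\end{theorem}
\begin{proof}
Take an $(\eps/4)$-complete model from Theorem~\ref{thm:model}, with $N$ cells. For a family $\mathcal R$ of cells, let $\operatorname{Pre}\mathcal R$ consist of the cells that have a mode all of whose successors lie in $\mathcal R$. Let $\mathcal R_0$ be the largest family of cells with $\omega(y_S)\le-\eps/2$ such that $\mathcal R_0\subseteq\operatorname{Pre}\mathcal R_0$; it is obtained by successive deletion. Define
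\[
\mathcal R_{k+1}=\mathcal R_k\cup\{S\in\operatorname{Pre}\mathcal R_k:\chi(y_S)\le-\eps/2\}.
\]
Then $\mathcal R_{N+1}=\mathcal R_N$. Let $\hat\Omega$ and $\hat\D$ be the unions of $\mathcal R_0$ and $\mathcal R_N$. For $x\in\hat\D$, let $L(x)$ be the least $k$ such that a cell of $\mathcal R_k$ contains $x$, and let $\sigma(x)$ be a mode that certifies the membership of such a cell in $\mathcal R_k$. Elsewhere put $L=N+1$ and $\sigma=1$.

Definition~\ref{def:model}(i) gives $\hat\Omega\subseteq\Omega_0$, $\hat\D\subseteq\K_0$ and the decrease in (iii). If $x\in\hat\Omega$, every cell meeting $\boldsymbol\Phi(x,\sigma(x))$ belongs to $\mathcal R_0$. Hence $\boldsymbol\Phi(x,\sigma(x))$ lies in the complement of the union of the other cells. This complement is open in $\X$ and contained in $\hat\Omega$, which proves (ii).

It remains to prove the two lower inclusions in (i). Let $C_0\ge1$ be a Lipschitz constant of $y$ and of all $f_\sigma$. Let $\mathcal I$ be the family of final cells of paths having a shadow $z$ with $\|z-z^*\|\le\eps/(4C_0)$ for some $z^*\in\Lambda_\eps$. We claim that $\mathcal I\subseteq\mathcal R_0$.

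Let $S\in\mathcal I$, with $z$ and $z^*$ as above. Then $\omega(y_S)\le-\eps+\eps/4+\eps/4$. Choose a mode $\sigma$ that keeps $z^*$ in $\Lambda_\eps$ for the $\eps$-perturbed system, and extend the path by any transition $S\xrightarrow\sigma S'$. The new shadow is within $\eps/2$ of $f_\sigma(z^*,w)$ for some $w$, so it belongs to $\Lambda_\eps$, and $S'\in\mathcal I$. Thus $\mathcal I\subseteq\operatorname{Pre}\mathcal I$, and the claim follows by maximality. Paths of length zero now give $\Lambda_\eps\subseteq\hat\Omega$.

Finally, suppose that $z_0\in\D_\eps$ lies in a cell $S_0\notin\mathcal R_N$. We build a path outside $\mathcal R_N$ by applying to its shadows the feedback in the definition of $\D_\eps$. Suppose that it has reached $S_k\notin\mathcal R_N$. Its shadow lies in $\K_\eps$, so $\chi(y_{S_k})\le-\eps/2$, and therefore $S_k\notin\operatorname{Pre}\mathcal R_N$. Whichever mode the feedback selects, there is a successor $S_{k+1}\notin\mathcal R_N$. The shadows of the resulting infinite path converge to $\Lambda_\eps$, so $S_k\in\mathcal I\subseteq\mathcal R_0$ for large $k$. This contradiction proves $\D_\eps\subseteq\hat\D$.
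\end{proof}

When $\emptyset\ne\hat\Omega\ne\hat\D$, the function $L$ is an AG-function for $\hat\Omega$ in the sense of \citet{anderson}. In their definition, take as radius the distance from $\hat\Omega$ of any point of $\hat\D\setminus\hat\Omega$, and take the decrease rate equal to one at positive distances.

The controller can also be given as many degrees of freedom as the state.

\begin{proposition}\label{prop:inputs}
Extend Definition~\ref{def:system} to modes $f_\sigma(x,u,w)$ by appending the columns $A_1u,\dots,A_mu$ to $G$, keeping the same output. Let the controller choose both $\sigma$ and $u\in\R^n$, with $\|u\|\le1$. Then statements (i)--(iii) of Theorem~\ref{thm:AG} hold, with $N\le\exp\exp(C/\eps^2)$, for a static feedback $(\sigma(x),u(x))$. No operation count is claimed in this case.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:equiv} holds with $(Vx,Vu,Vw)$ in place of $(Vx,Vw)$. Fix a point $x_S$ in each nonempty fine cell $S$. For $x\in S$, choose $U_{S,x}$ as in \eqref{eq:fine} with $\|U_{S,x}x_S-x\|\le\eta$. Use pairs $(\sigma,u)$ as actions of the model, and let $S'$ be a successor of $S$ if $f_\sigma(x,U_{S,x}u,w)\in S'$ for some $x\in S$ and $w\in\W$. Applying the control $(\sigma,U_{S,x}u)$ at $x\in S$ then leads only to successor cells.

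Conversely, suppose that a control $(\sigma,u')$ is proposed at the shadow $z_k=V_kp_k$, where $p_k\in S$. Answer with the action $(\sigma,u)$, where $u=(V_kU_{S,p_k})^\top u'$. Given a successor $S'$, take $p_{k+1}=f_\sigma(x,U_{S,x}u,w)\in S'$ and $U_k=U_{S,p_k}U_{S,x}^\top$. Then $\dft_{\cV_1}U_k\le\eta/T$, so Proposition~\ref{prop:unwind} applies. The matrix $Q=V_kU_k$ maps $x$ to $z_k+O(\eta)$ and $U_{S,x}u$ to $u'$. As in \eqref{eq:shadow}, $z_{k+1}=f_\sigma(z_k,u',Qw)+O(\eta)$.

Thus every action can be implemented, and every control at a shadow can be answered by an action all of whose successors can be shadowed. Apart from the label estimates, these are the only properties used to prove (i)--(iii), with paths now also recording the proposed controls.
\end{proof}

\begin{remark}
Finite dimensionality was used only for the computation and for compactness of the cells. The existence statements above therefore hold for bounded operators on any real Hilbert space, with closed contractive sets in place of compact ones.
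\end{remark}

\subsection{Linear case}

Consider the system
\begin{equation}\label{eq:linear}
x(k+1)=F_{\sigma(k)}x(k)+\delta w(k),\qquad\|F_\sigma\|\le\ell,\quad w(k)\in\W .
\end{equation}
Let $\delta^*\in[0,1]$ be the supremum of the levels $\delta\ge0$ for which some robust control invariant subset of $\X$ contains the origin. It measures the largest disturbance that switching can tolerate from rest.

\begin{corollary}\label{cor:linear}
For fixed $q$, $\ell$ and $0<\eps<\frac12$, the number $\delta^*$ can be computed within $2\eps$ in $O(n^3)$ operations.
\end{corollary}
\begin{proof}
For each $\delta\in\eps\mathbb Z\cap[0,1]$, normalise the modes $F_\sigma x+\frac\delta2w$ as in Remark~\ref{rem:retract}. Apply Theorem~\ref{thm:AG} with $\chi=\omega=\|x\|^2-\frac14$ and margin $\eps/16$, and accept $\delta$ if $0\in\hat\Omega$. In that case $2\hat\Omega\subseteq\X$ is invariant for \eqref{eq:linear}, so $\delta\le\delta^*$.

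If $\delta\le\delta^*-\eps$, take a set $\Lambda\subseteq\X$ containing the origin and invariant at level $\delta+\eps/2$. The set $\frac12(1-\eps/4)\Lambda$ is invariant at level $\delta/2+\eps/8$ and lies in $\Omega_{\eps/16}$. It is therefore contained in $\Lambda_{\eps/16}$, and $\delta$ is accepted. Return the largest accepted value, or zero if there is none.
\end{proof}

Linear systems also show the limits of Theorem~\ref{thm:model}.

\begin{proposition}\label{prop:lower}
\textbf{(a)} For $0<\eps<\frac12$, there is an aggregate system of order $(4,1)$, with two linear modes, for which every $\eps$-complete finite model has at least $2^{2^{\lfloor1/(2\eps)\rfloor}}$ cells.

\textbf{(b)} For the cyclic shift on $\R^n$ with output $(x_1,\sum_ix_i^3)$, every $\frac1{100}$-complete finite model has at least $n$ cells.
\end{proposition}
\begin{proof}
(a) Let $h=\lfloor1/(2\eps)\rfloor$. Index an orthonormal basis by pairs $(\xi,\alpha)$, where $\xi\colon\{1,2\}^h\to\{\pm1\}$ and $\alpha$ is a word in $\{1,2\}$ of length at most $h$. For $|\alpha|<h$, set $F_\sigma e_{\xi,\alpha}=e_{\xi,\alpha\sigma}$ and $Be_{\xi,\alpha}=0$. For $|\alpha|=h$, set $F_\sigma e_{\xi,\alpha}=0$ and $Be_{\xi,\alpha}=\xi(\alpha)e_{\xi,\alpha}$. Use the matrices $I,F_1,F_2,B$ and the modes $f_\sigma=F_\sigma x$.

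Suppose that one cell contains both $e_{\xi,\emptyset}$ and $e_{\xi',\emptyset}$, where $\xi(\alpha)=1$ and $\xi'(\alpha)=-1$ for some $\alpha$. Follow the trajectory of $e_{\xi',\emptyset}$ under the mode sequence $\alpha$ by a path from that cell, and shadow this path from $e_{\xi,\emptyset}$. The last label forces $\ip{z_h}{Bz_h}\le-1+2\eps<0$. However, $\|z_h-e_{\xi,\alpha}\|\le h\eps\le\frac12$, which gives $\ip{z_h}{Bz_h}\ge1-2h\eps\ge0$. Hence no cell contains two of the $2^{2^h}$ vectors $e_{\xi,\emptyset}$.

(b) Choose cells $S_i\ni e_i$, so that $S_1\to\cdots\to S_n\to S_1$. Suppose that $S_i=S_j$ with $i<j$, and shadow $S_j\to\cdots\to S_n\to S_1$ from $e_i$. Every shadow $z\in\X$ has $\sum_rz_r^3\ge0.98$. It thus has a coordinate at least $0.98$, and lies within $0.2$ of the corresponding basis vector. Since the perturbation is at most $0.01$, the index of that basis vector advances by one at each step. The final shadow is therefore within $0.2$ of $e_{n+1-(j-i)}\ne e_1$, although its first coordinate must be at least $0.98$. Hence the cells $S_i$ are distinct.
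\end{proof}

\section{Nonlinear Case Study: Multi-Strain AMR Dynamics}

The antimicrobial resistance (AMR) model studied by \citet{anderson} has two strains. Its only nonlinearity is a common growth rate $g$, a function of the total bacterial load that combines logistic growth with saturating immune killing. Consider instead $n$ strains and $q$ treatments, with killing and mutation under treatment $\sigma$ described by a matrix $F_\sigma$.

Fix a reference load $\bar b$, and let $x$ be the vector of populations multiplied by $\sqrt n/\bar b$. The total load is then $\bar b\ip{b_1}x$, where $b_1=n^{-1/2}(1,\dots,1)^\top$ is a unit vector. Extend $g$ as a constant to negative loads. The Euler model with step $\Delta$ is
\[
x(k+1)=x(k)+\Delta\Big[g\big(\bar b\ip{b_1}{x(k)}\big)x(k)+F_{\sigma(k)}x(k)\Big]+\delta w(k).
\]
Assume that the absolute row and column sums of the $F_\sigma$ are bounded independently of $n$, so that their norms are too. After the normalisation of Remark~\ref{rem:retract}, this is an aggregate system with $m=q+1$ and with $\ell$ independent of $n$. For a clinical threshold $b_0$, take
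\[
\chi=\|x\|^2-\tfrac14,\qquad\omega=\max\{\chi,\ |\ip{b_1}x|-b_0/\bar b\}.
\]

By Theorem~\ref{thm:AG}, a single static treatment rule brings the load to at most $b_0$ from every state of $\D_\eps$, and keeps it there. Both the number of cases that the rule distinguishes and the number of steps it needs are bounded independently of the number of strains and of the mutation network.

Two modelling restrictions should be kept in mind. The constraint bounds the mean square of the strain profile, so it excludes large loads concentrated on a few strains. Also, the disturbance ranges over a whole ball and is not required to preserve nonnegativity.

\section{Conclusion}

For aggregate systems of fixed order, set attractivity with a fixed margin is certified by a contractive set and an AG-function whose number of pieces is independent of the state dimension. These certificates come from a finite model that is complete, up to the margin, for all specifications on the aggregates, and whose computation takes a number of real operations cubic in the dimension.

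The worst-case size of such a model lies between $\exp\exp(c/\eps)$ and $\exp\exp(C/\eps^2)$, for suitable constants and small $\eps$, and the correct exponent remains open. The lower bound concerns complete models. It leaves open whether attractivity of a single convex target admits much smaller certificates, which would be the natural route to a practical algorithm.

\end{document}
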